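\documentclass{article}
\usepackage{amsmath, amssymb}

\newcommand{\Dmn}{\mbox{Dmn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\bf\large A Short Proof of the Hierarchy of Nominal Association Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the hierarchy theorem of Huang, Shi and Wang for the association matrix, the association vector and the global association degrees. The measures are expressed through the off-diagonal entries of one symmetric table. These entries vanish exactly under complete dependence, and for a binary response they reduce to a single number. The theorem follows from these two facts, with a necessary correction to its reflexivity clause. The same table shows exactly when the hierarchy is strict. Short proofs of the feature selection theorems are included.
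\end{abstract}

\section{INTRODUCTION}

In medical diagnosis, credit rating and survey analysis, the quantity to be predicted often takes a few unordered values. A proportional prediction draws a value at random from the conditional distribution of the response given the explanatory variable. Goodman and Kruskal (1954) measured association by the relative reduction in the error rate of this prediction, now called the GK-$\tau$.

Huang, Shi and Wang (2011) refined this number into an association matrix, an association vector and a family of weighted global degrees. Their main result (Theorem 4.2 there) arranges five ways of identifying two explanatory variables into a hierarchy, and shows that the last three coincide for a binary response.

The only proof known to us is the original one, repeated in Huang, Shi and Wang (2013). It is elementary, and it works with the diagonal of the matrix. To pass from $\tau=1$ to the matrix, it relies on a representation of $\tau$ as a weighted degree (their Corollary 3.5) and on bounds for the components of the vector, with their equality cases (their Theorem 3.3). The binary case uses an identity between the components and formulas for the two diagonal entries, whose verification is left to the reader.

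We work off the diagonal, that is, with the wrong predictions. Once the definitions are rewritten in this way, no preliminary theorem is needed, and the binary case requires no calculation. The whole proof consists of the identities (\ref{sym})--(\ref{tau}) and the first four paragraphs of the Appendix. It uses no outside result.

The ingredients are not new. Identity (\ref{tau}) is the error-rate description of $\tau$ given by Goodman and Kruskal (1954). Our table is the joint distribution of the response and a conditionally independent copy of it, which H\"ormann and Strenger-Galvis (2025) use to characterize independence and complete dependence. Kim, Moon and Jung (2026) use its trace for a real-valued explanatory variable. In segregation research the entries of the association matrix are known as isolation and exposure indices, and the symmetry of their normalized form for two groups is familiar; see Bell (1954) and Coleman, Kelly and Moore (1975). Our contribution is to derive the hierarchy from this table and to determine when it is strict.

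Sections 2 and 3 recall the measures and rewrite them. Section 4 states the hierarchy theorem and explains why its reflexivity clause must be corrected. Section 5 treats feature selection, Section 6 gives two examples, and Section 7 concludes. The theorems are proved in the Appendix.

\section{Association Matrix and Its Symmetric Table}

All variables take finitely many values. Values of probability zero are discarded, and ``is a function of'' is meant almost surely. The response $Y$ has domain $\Dmn(Y)=\{1,\dots,n_Y\}$ with $n_Y\geq 2$. For an explanatory variable $X$, put
\[
p_s:=p(Y=s),\qquad q_s:=p(Y=s|X),\qquad w_{st}:=E[q_sq_t].
\]
Thus $w_{st}$ is the probability that the response is $s$ and the proportional prediction is $t$.

\begin{definition}
The association matrix $\gamma(Y|X)$ has the entries
\[
\gamma^{st}(Y|X):=w_{st}/p_s,\qquad s,t\in\Dmn(Y).
\]
\end{definition}

Since the $q_t$ are nonnegative with sum $1$, and $E[q_s]=p_s$, we have
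\begin{equation}\label{sym}
w_{st}=w_{ts}\geq 0,\qquad \sum_t w_{st}=p_s.
\end{equation}

\section{Association Vector and Global Degrees as Error Ratios}

A {\it weight vector} $\alpha=(\alpha_1,\dots,\alpha_{n_Y})$ has nonnegative entries with sum $1$. It is {\it regular} if all its entries are positive.

\begin{definition}\label{measures}
The association vector $\Theta^{Y|X}=(\theta^{Y=s|X})_s$ and the $\alpha$-association degree are given by
\[
\theta^{Y=s|X}:=\frac{\gamma^{ss}(Y|X)-p_s}{1-p_s},\qquad
\tau_\alpha^{Y|X}:=\sum_s\alpha_s\,\theta^{Y=s|X},
\]
and the GK-$\tau$ by
\[
\tau^{Y|X}:=\frac{\sum_s w_{ss}-\sum_s p_s^2}{1-\sum_s p_s^2}.
\]
\end{definition}

Subtracting from $1$ and using the row sums in (\ref{sym}), we obtain
\begin{align}
1-\theta^{Y=s|X}&=\frac{p_s-w_{ss}}{p_s(1-p_s)}
 =\frac{\sum_{t:\,t\neq s}w_{st}}{\sum_{t:\,t\neq s}p_sp_t},\label{theta}\\[4pt]
1-\tau^{Y|X}&=\frac{1-\sum_s w_{ss}}{1-\sum_s p_s^2}
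 =\frac{\sum_{s,t:\,s\neq t}w_{st}}{\sum_{s,t:\,s\neq t}p_sp_t}.\label{tau}
\end{align}

Explanatory variables will sometimes appear in the role of the response. If such a variable $Z$ is constant, and so a function of every $X$, we set $\tau^{Z|X}=\tau_\alpha^{Z|X}=1$.

\section{Hierarchy of Equivalence Relations}

Fix a response $Y$, a weight vector $\alpha$, not necessarily regular, and a set $\mathcal C$ of explanatory variables. Let $\mathcal C_Y$ consist of those $X\in\mathcal C$ of which $Y$ is a function. The following relations are those of Huang, Shi and Wang (2011).

\begin{definition}
For $X_1,X_2\in\mathcal C$, the relations E-1 to E-5 are:
\begin{enumerate}
\item[\rm E-1:] $\tau^{X_1|X_2}=\tau^{X_2|X_1}=\tau^{Y|X_1}=1$;
\item[\rm E-2:] $\tau^{Y|X_1}=\tau^{Y|X_2}=1$;
\item[\rm E-3:] $\gamma(Y|X_1)=\gamma(Y|X_2)$;
\item[\rm E-4:] $\Theta^{Y|X_1}=\Theta^{Y|X_2}$;
\item[\rm E-5:] $\tau_\alpha^{Y|X_1}=\tau_\alpha^{Y|X_2}$.
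\end{enumerate}
\end{definition}

\begin{theorem}[Huang, Shi and Wang]\label{main}
These relations have the following properties.
\begin{enumerate}
\item[\rm(i)] E-3, E-4 and E-5 are equivalence relations on $\mathcal C$. E-1 and E-2 are equivalence relations on $\mathcal C_Y$, and relate no variable outside $\mathcal C_Y$.
\item[\rm(ii)] E-$i$ implies E-$(i+1)$ for $i=1,2,3,4$.
\item[\rm(iii)] If $Y$ is binary, then E-3, E-4 and E-5 coincide, and for every $X$,
\[
\theta^{Y=1|X}=\theta^{Y=2|X}=\tau_\alpha^{Y|X}=\tau^{Y|X}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The original statement calls E-1 and E-2 equivalence relations on all of $\mathcal C$. This is false in general: a variable independent of $Y$ has $\tau^{Y|X}=0$, so neither relation holds between it and itself. By {\rm(i)}, the two relations are always symmetric and transitive on $\mathcal C$, and they are reflexive exactly when $\mathcal C=\mathcal C_Y$. Every other assertion of the original theorem is retained in full.
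\end{remark}

The next result is a complement to Theorem \ref{main} and is not used in its proof.

\begin{theorem}\label{strict}
Fix the distribution of $Y$ and the weight vector $\alpha$, and allow all jointly distributed $X_1,X_2$. Then E-2 does not imply E-1, and E-3 does not imply E-2. Moreover,
\begin{enumerate}
\item[\rm(i)] E-4 implies E-3 if and only if $n_Y\leq 3$;
\item[\rm(ii)] E-5 implies E-4 if and only if $n_Y=2$.
\end{enumerate}
\end{theorem}

Thus, for a given response with three categories, the association vector determines the whole matrix. This corrects Remark 4.3 of Huang, Shi and Wang (2011), according to which every step is strict when $n_Y>2$.

\section{Feature Selection}

Given variables $X_1,\dots,X_n$, put $N=\{1,\dots,n\}$. For $A\subseteq N$ we regard $X_A=(X_i)_{i\in A}$ as a single variable, with $X_\emptyset$ constant. The two theorems of this section cover Theorems 5.2, 5.4 and 5.5 of Huang, Shi and Wang (2011).

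\subsection{With a Response}

\begin{definition}
Let $f(A):=\tau_\alpha^{Y|X_A}$. A possibly empty set $A\subseteq N$ is an $\alpha$-association basis if $f(A)=f(N)$ and $f(A\setminus\{i\})<f(N)$ for all $i\in A$.
\end{definition}

\begin{theorem}\label{with}
An $\alpha$-association basis exists for every weight vector $\alpha$, and one can be found with $n+1$ evaluations of $f$.
\end{theorem}

The proof uses two standard devices: monotonicity under conditioning, as in Azadkia and Chatterjee (2021), and backward elimination, for which see Guyon and Elisseeff (2003). The forward search in the original proof need not reach a basis; see Example \ref{parity}.

\subsection{Without a Response}

Here each variable in the role of the response carries its own regular weight vector, always written $\alpha$.

\begin{definition}
A set $A\subseteq N$ spans if $\tau_\alpha^{X_i|X_A}=1$ for all $i\in N$. It is a structural basis if, in addition, $\tau_\alpha^{X_i|X_{A\setminus\{i\}}}<1$ for all $i\in A$.
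\end{definition}

\begin{theorem}\label{without}
A set $A$ spans if and only if $X_N$ is a function of $X_A$, and then $\tau_\alpha^{X_B|X_A}=1$ for every $B\subseteq N$. There is a spanning set of least size, and any such set is a structural basis. Any two structural bases $A$ and $B$ satisfy
\[
|\Dmn(X_A)|=|\Dmn(X_B)|\leq\prod_{i\in B}|\Dmn(X_i)|.
\]
\end{theorem}

\section{EXAMPLES}

\begin{example}\rm
For a binary response, (\ref{tau}) gives $w_{12}=(1-\tau)p_1p_2$, where $\tau=\tau^{Y|X}$. Hence
\[
\gamma(Y|X)=\tau\begin{pmatrix}1&0\\0&1\end{pmatrix}
+(1-\tau)\begin{pmatrix}p_1&p_2\\p_1&p_2\end{pmatrix}.
\]
The diagonal entries differ by $(1-\tau)(p_1-p_2)$. The original proof asserts that they are equal, but its conclusion does not depend on this.
\end{example}

\begin{example}\label{parity}\rm
Parity is a well-known obstacle to forward selection. Let $X_1,X_2,X_3$ be independent fair bits, and let $Y$ be their sum modulo $2$. Then $f(N)=1$, while $f(A)=0$ for every proper subset $A$, since $X_A$ is independent of $Y$. The only $\alpha$-association basis is $N$. A forward search that picks a first variable, and halts when no single addition increases $f$, stops with that one variable.
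\end{example}

\section{CONCLUDING REMARKS}

For a given response, the association matrix records the $\binom{n_Y}{2}$ numbers $w_{st}$ with $s<t$. The association vector records their sum at each category, and a global degree records one linear combination of them. This accounts for the hierarchy and for its collapse at two and three categories. All our statements concern a known joint distribution, which may be an empirical one. Questions of estimation are not addressed.

\section*{APPENDIX}

\noindent{\bf Proof of Theorem \ref{main}}:
By (\ref{tau}), $\tau^{Y|X}=1$ exactly when $w_{st}=0$ for all $s\neq t$. By (\ref{sym}), this says that $\gamma(Y|X)$ is the identity matrix $I$. Since $w_{st}=E[q_sq_t]$, it also says that at each value of $X$ only one $q_s$ is positive. Therefore
\begin{equation}\label{one}
\tau^{Y|X}=1\iff\gamma(Y|X)=I\iff Y\mbox{ is a function of }X.
\end{equation}

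(i) By (\ref{one}), E-2 means that $X_1,X_2\in\mathcal C_Y$. Likewise, E-1 means that $X_1$ and $X_2$ are functions of each other and that $X_1$, hence also $X_2$, lies in $\mathcal C_Y$. So described, both are equivalence relations on $\mathcal C_Y$. Each of E-3, E-4 and E-5 is equality of a quantity attached to the variable, and so is an equivalence relation on $\mathcal C$.

(ii) These descriptions show that E-1 implies E-2. Under E-2 both matrices equal $I$, which gives E-3. By Definition \ref{measures}, $\gamma$ determines $\Theta$, and $\Theta$ determines $\tau_\alpha$.

(iii) Since $w_{12}=w_{21}$, the right sides of (\ref{theta}), for $s=1,2$, and of (\ref{tau}) all equal $w_{12}/(p_1p_2)$. So both components of $\Theta$ equal $\tau$, as does their average $\tau_\alpha$. This common value determines $w_{12}$, and hence $\gamma$ by (\ref{sym}). Thus E-5 implies E-3, and by (ii) the three relations coincide. $\square$

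\vskip 0.15in
\noindent{\bf Proof of Theorem \ref{strict}}:
Let $Z,Z'$ be fair bits independent of each other and of $Y$. The variables $Y$ and $(Y,Z)$ satisfy E-2 but not E-1. The variables $Z$ and $Z'$ satisfy E-3 but not E-2.

The case $n_Y=2$ of (i) and (ii) is in Theorem \ref{main}. By (\ref{theta}), knowing $\Theta$ is the same as knowing the sums $r_s=\sum_{t\neq s}w_{st}$. If $n_Y=3$, then $2w_{12}=r_1+r_2-r_3$, and similarly for $w_{13}$ and $w_{23}$. So E-4 implies E-3.

For the counterexamples, take numbers $u_{st}=u_{ts}\geq 0$, $s\neq t$, with $2\sum_{t\neq s}u_{st}\leq p_s$ for all $s$. Given $Y=s$, let $X$ be the set $\{s,t\}$ with probability $2u_{st}/p_s$ for each $t\neq s$, and $\{s\}$ otherwise. The event $X=\{s,t\}$ has probability $4u_{st}$. On it $q_s=q_t=1/2$, and off it $q_sq_t=0$. Hence $w_{st}=u_{st}$. Two such variables can be drawn independently given the same $Y$. Below, $\varepsilon>0$ is small and all unlisted $u_{st}$ with $s<t$ are zero.

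If $n_Y\geq 4$, take $u_{12}=u_{34}=\varepsilon$ for $X_1$ and $u_{13}=u_{24}=\varepsilon$ for $X_2$. The sums $r_s$ agree and the tables differ, so E-4 holds and E-3 fails.

If $n_Y\geq 3$, put $c_s=\alpha_s/(p_s(1-p_s))$. By (\ref{theta}),
\begin{equation}\label{weighted}
1-\tau_\alpha^{Y|X}=\sum_{s<t}(c_s+c_t)\,w_{st};
\end{equation}
this identity also holds for $n_Y=2$. Relabel the categories so that $c_1>0$. Take $u_{12}=\varepsilon/(c_1+c_2)$ for $X_1$ and $u_{13}=\varepsilon/(c_1+c_3)$ for $X_2$. Both degrees equal $1-\varepsilon$, while $\theta^{Y=2|X_1}<1=\theta^{Y=2|X_2}$. So E-5 holds and E-4 fails. $\square$

\vskip 0.15in
\noindent{\bf Proof of Theorem \ref{with}}:
If $A\subseteq B$, then $p(Y=s|X_A)=E[p(Y=s|X_B)\,|\,X_A]$. The square of a mean is at most the mean of the square, so each $w_{ss}$ is no larger for $X_A$ than for $X_B$. Hence $f(A)\leq f(B)$, and any minimal set $A$ with $f(A)=f(N)$ is a basis.

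To find one, start from $N$ and, for $i=1,\dots,n$, delete $i$ if this leaves $f$ unchanged. The final set $A$ has $f(A)=f(N)$. If $i\in A$ and $B\supseteq A$ was the current set when $i$ was examined, then $f(A\setminus\{i\})\leq f(B\setminus\{i\})<f(N)$. $\square$

\vskip 0.15in
\noindent{\bf Proof of Theorem \ref{without}}:
For regular $\alpha$, all coefficients in (\ref{weighted}) are positive. As in (\ref{one}), it follows that $\tau_\alpha^{Z|X}=1$ exactly when $Z$ is a function of $X$. This gives the first assertion.

The set $N$ spans, so a search through its subsets yields a spanning set $A$ of least size. If some $X_i$ with $i\in A$ were a function of $X_{A\setminus\{i\}}$, then $A\setminus\{i\}$ would span. Hence $A$ is a structural basis.

If $A$ and $B$ are structural bases, then $X_A$ and $X_B$ are functions of each other, so they take equally many values. The bound holds because $\Dmn(X_B)\subseteq\prod_{i\in B}\Dmn(X_i)$. $\square$

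\section*{REFERENCES}
\begingroup
\parindent 0pt
\parskip 4pt

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. {\it Annals of Statistics} {\bf 49}, 3070--3102.

Bell, W. (1954). A probability model for the measurement of ecological segregation. {\it Social Forces} {\bf 32}, 357--364.

Coleman, J. S., Kelly, S. D. and Moore, J. A. (1975). {\it Trends in School Segregation, 1968--73}. The Urban Institute, Washington.

Goodman, L. A. and Kruskal, W. H. (1954). Measures of association for cross classifications. {\it Journal of the American Statistical Association} {\bf 49}, 732--764.

Guyon, I. and Elisseeff, A. (2003). An introduction to variable and feature selection. {\it Journal of Machine Learning Research} {\bf 3}, 1157--1182.

H\"ormann, S. and Strenger-Galvis, D. (2025). Quantifying and testing dependence to categorical variables. arXiv:2509.10268.

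Huang, W., Shi, Y. and Wang, X. (2011). Nominal association measures for categorical data. arXiv:1109.2553 (listed as {\it Nominal association vector and matrix}).

Huang, W., Shi, Y. and Wang, X. (2013). A nominal association matrix with feature selection for categorical data. arXiv:1307.7841.

Kim, Y., Moon, H. and Jung, S. (2026). An association measure for mixed-type variables. arXiv:2607.26508.

\endgroup
\end{document}
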